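# Convergence of the Route Flows in a Dual Scheme for Traffic Assignment with Randomized Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dual subgradient scheme of Larsson, Liu and Patriksson for traffic assignment, averages of all-or-nothing assignments approach the polytope of equilibrium route flows. Whether they converge to a point of this polytope was left open. We show that they need not: on a network with four arcs and affine travel times, the simple averages diverge for every modified harmonic series of step lengths.

Our main result is that an arbitrarily small random perturbation of the step lengths restores convergence for almost all data. Consider any network whose travel time functions have continuous, positive derivatives at positive flows. Multiply the modified harmonic step lengths by independent factors, uniformly distributed on $[1-\eta,1+\eta]$, where $0<\eta<1$. Then, for almost every vector of free-flow travel times, the simple and the step-weighted averages of the route flows converge with probability one to the same equilibrium. The limit may depend on the run, but it belongs to a finite set. The simple averages converge at a polynomial rate. A second example shows that the restriction to almost all data cannot be removed.

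**Keywords:** *Traffic Assignment, Route Flows, Lagrangean Duality, Subgradient Optimization, Ergodic Convergence, Random Step Lengths.*

## 1 Introduction

A traffic assignment model predicts how trips are distributed over the routes of a congested network. Under the principle of Wardrop (1952), only quickest routes are used. This principle typically determines the flows on the arcs, but not those on the routes. Route flows are nevertheless needed whenever one asks where the users of a road come from. It therefore matters whether those reported by an algorithm settle down as the iterations proceed.

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with a set $\mathcal C$ of origin–destination (OD) pairs. The pair $(p,q)$ has a demand $d_{pq}>0$ and a nonempty set $\mathcal R_{pq}$ of simple routes. We write $\delta_r\in\{0,1\}^{\mathcal A}$ for the incidence vector of route $r$. The travel time function $t_a:\Re_+\to\Re_{++}$ of arc $a$ is continuous, strictly increasing and unbounded. The equilibria are the solutions of the program (Beckmann et al., 1956)

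$$
\text{[TAP]}\qquad \min\ \sum_{a\in\mathcal A}\int_0^{f_a}t_a(s)\,ds
$$

$$
\text{s.t.}\qquad \sum_{r\in\mathcal R_{pq}}h_{pqr}=d_{pq}\quad\forall (p,q)\in\mathcal C,\qquad h\ge0, \tag{1}
$$

$$
\sum_{(p,q)\in\mathcal C}\sum_{r\in\mathcal R_{pq}}h_{pqr}\delta_r=f. \tag{2}
$$

The optimal arc flow $f^*$ is unique, and the optimal route flows form a polytope $H^*$.

Larsson, Liu and Patriksson (1997) dualize (2) and apply subgradient optimization. Given arc costs $u^k\ge t(0)$, let $h^k$ be an *all-or-nothing assignment*, which places each demand on one shortest route. Let $y^k$ be its arc flow, put $f_a^k=t_a^{-1}(u_a^k)$, and set, component-wise,

$$
u^{k+1}=\max\{u^k+\gamma_k(y^k-f^k),\,t(0)\}. \tag{3}
$$

Primal solutions are recovered as

$$
h(l)=\frac1l\sum_{k=1}^l h^k
\qquad\text{or}\qquad
h_\gamma(l)=\frac{\sum_{k=1}^l\gamma_kh^k}{\sum_{k=1}^l\gamma_k}. \tag{4}
$$

Their Theorem 2 states that $\operatorname{dist}(h_\gamma(l),H^*)\to0$ if the step lengths are positive, tend to zero and have infinite sum. Their Theorem 3 gives the same conclusion for $h(l)$ under the modified harmonic series $\gamma_k=\sigma/(k+b)$. In their concluding section they ask for a better description of the convergence of the route flows, and of the accumulation points.

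This kind of primal recovery goes back to Shor (1985). It has been developed for linear programs by Sherali and Choi (1996) and Anstreicher and Wolsey (2009), and for convex programs by Larsson, Patriksson and Strömberg (1999). Gustavsson et al. (2015) admit more general weights, and Nedić and Ozdaglar (2009) bound the infeasibility and the objective error. These results concern the approach to the optimal set or the optimal value. They do not yield a limit when that set has several points.

For related methods, a limit can fail to exist. Bolte et al. (2022) show this for the Frank–Wolfe algorithm, and Moon (2026) for fictitious play. The sharp Frank–Wolfe rates of Harks (2026) hold under a condition which makes the solution unique. In traffic assignment, a particular route flow is usually singled out by an additional criterion, such as entropy (Rossi et al., 1989) or proportionality (Bar-Gera, 2010), at the cost of additional computations.

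In this paper we strengthen convergence to the set $H^*$ into convergence to a point, without changing (3), (4) or the shortest route subproblem. We use the step lengths

$$
\gamma_k=\omega_ks_k,\qquad s_k=\frac{\sigma}{(k+b)^\rho},\qquad \omega_k\in I:=[1-\eta,1+\eta], \tag{5}
$$

where $\sigma>0$, $b\ge0$, $\frac12<\rho\le1$ and $0<\eta<1$. The factors $\omega_k$ are independent and uniformly distributed. Throughout, we also make the following assumption, which holds for the customary affine and quartic travel times.

**(A)** *Each $t_a$ is continuously differentiable on $(0,\infty)$, with $t_a'>0$ there.*

We prove that, on every network and for almost every vector of free-flow travel times, both sequences in (4) converge almost surely to a common limit. There are finitely many possible limits, and we describe their form. To our knowledge, this is the first result giving convergence of the route flows in this scheme on general networks where $H^*$ need not be a singleton. The conclusion becomes false if $\eta=0$ is allowed, and also if "almost every" is replaced by "every".

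The proof starts by rescaling the dual error by the step length. Harks (2026) uses a similar rescaling for the Frank–Wolfe method. The rescaled recursion is asymptotically a randomized form of the herding map of Welling (2009), which is a piecewise translation (see Volk, 2017). It has finitely many ergodic measures, in analogy with a result of Araújo (2000) for random smooth maps. The main difficulty is that the available bounds on the deviation of the iterates from this limiting recursion are not summable, so the iterates might keep passing from one ergodic class to another. Lemmas 4 and 5 exclude this.

Section 2 introduces regular equilibria and shows that almost all data are regular. Section 3 contains the convergence theorem, and Section 4 the examples of divergence. Section 5 treats other weights and the structure of the limits. Section 6 lists what remains open.

## 2 The Dual Program and Regular Equilibria

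The dual program is

$$
\text{[DTAP]}\qquad \max_{u\ge t(0)}\ \theta(u):=\sum_{(p,q)\in\mathcal C}d_{pq}\min_{r\in\mathcal R_{pq}}u^T\delta_r+\sum_{a\in\mathcal A}\min_{f_a\ge0}\Big\{\int_0^{f_a}t_a(s)\,ds-u_af_a\Big\}.
$$

We take the following facts from Larsson, Liu and Patriksson (1997, Propositions 1–4).

**Proposition 1** *The function $\theta$ is continuous and concave, and $y^k-f^k$ is a subgradient of it at $u^k$. The unique solution of* [DTAP] *is $u^*=t(f^*)$. Let $\mathcal R^*_{pq}$ be the set of routes that are shortest at $u^*$. Then $H^*$ consists of the solutions of (1) that use only these routes and have arc flow $f^*$.*

We call the members of $\mathcal R^*_{pq}$ *equilibrium routes*. Let $Y$ be the finite set of arc flows obtained by placing each demand on one equilibrium route, and put

$$
F=\operatorname{conv}Y,\qquad L=\operatorname{span}\{\delta_r-\delta_{r'}\mid r,r'\in\mathcal R^*_{pq},\ (p,q)\in\mathcal C\}.
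$$

Then $f^*\in F$, $\operatorname{aff}F=f^*+L$ and $u^*\perp L$. The orthogonal projection onto $L$ is denoted by $P$.

Let $N$ contain exactly one unit vector from each line spanned by one of the nonzero differences $\delta_r-\delta_{r'}$ above. The hyperplanes $n^Tz=0$, $n\in N$, divide $L$ into finitely many open cones, called *chambers*. For $z$ in a chamber $Z$, each $\mathcal R^*_{pq}$ contains a unique route minimizing $z^T\delta_r$, and this route depends only on $Z$. We write $h_Z$ for the corresponding assignment and $y_Z$ for its arc flow, and put $v_Z=y_Z-f^*$.

A *word* is a finite sequence $(Z_0,\dots,Z_M)$ of chambers. It is *realizable at* $f\in\operatorname{aff}F$ if there are $z\in L$ and $\omega_0,\dots,\omega_{M-1}\in\operatorname{int}I$ such that

$$
z+\sum_{i<j}\omega_i(y_{Z_i}-f)\in Z_j,\qquad j=0,\dots,M. \tag{6}
$$

**Definition 1** *The equilibrium is* regular *if $L=\{0\}$, or if the following conditions hold.*

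- **(R1)** *Every subset of $Y-f^*$ whose convex hull contains the origin spans $L$.*
- **(R2)** *$n^T(y-f^*)\ne0$ for all $n\in N$ and $y\in Y$.*
- **(R3)** *If a word is not realizable at $f^*$, then it is not realizable anywhere in some neighbourhood of $f^*$ in $\operatorname{aff}F$. The neighbourhood may depend on the word.*

**Proposition 2** *Fix the network, the demands and $\eta$. Write $t_a=\tau_a+c_a$ with $c_a(0)=0$, and keep the functions $c_a$ fixed. Under* (A), *the equilibrium is regular for Lebesgue-almost every vector $\tau>0$ of free-flow travel times.*

**Proof:** There are finitely many possible families $(\mathcal R^*_{pq})$. Fix one with $L\ne\{0\}$. It determines $Y$, $F$, $L$ and the chambers. Let $E$ be the set of points of $F$ which, in the role of $f^*$, violate one of (R1)–(R3).

A point violating (R1) lies in a proper affine subspace of $\operatorname{aff}F$ spanned by points of $Y$. A point violating (R2) lies in one of finitely many hyperplanes of $\operatorname{aff}F$. A point violating (R3) lies on the boundary of the set where some word is realizable. By (6) and the Tarski–Seidenberg theorem, that set is semialgebraic, so its boundary has lower dimension than $\operatorname{aff}F$ (Bochnak et al., 1998, Chapter 2). There are countably many words, and hence $E$ is a null set in $\operatorname{aff}F$.

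If $\tau$ gives an irregular equilibrium with this family of routes, then $\tau=u^*-c(f^*)$ belongs to the image of $L^\perp\times E$ under $(u,f)\mapsto u-c(f)$. The set $L^\perp\times E$ is null in the $|\mathcal A|$-dimensional space $L^\perp\times\operatorname{aff}F$. By (A), $c$ is Lipschitz continuous on each of the sets

$$
\{f\in F\mid f_a=0\text{ or }f_a\ge1/j,\ \forall a\in\mathcal A\},\qquad j=1,2,\dots,
$$

and these sets cover $F$. The image is therefore null. □

## 3 Convergence of the Route Flows

In this section, $\omega_k$ is drawn after $h^k$ has been chosen, independently of everything that precedes it. Subject to this, ties between shortest routes may be broken in any way.

### 3.1 Theory

**Theorem 1** *Assume* (A), *let $0<\eta<1$, and let the equilibrium be regular. There is a finite set $\{\hat h^1,\dots,\hat h^J\}\subseteq H^*$, determined by the equilibrium routes, the demands, $f^*$ and $\eta$, with the following property. Run (3) from any $u^1\ge t(0)$, with all-or-nothing assignments and the random step lengths (5). Then, with probability one,*

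$$
\lim_{l\to\infty}h(l)=\lim_{l\to\infty}h_\gamma(l)=\hat h^j
$$

*for some $j$, which may depend on the run. Further, for a non-random $\kappa>0$, almost surely*

$$
\|h(l)-\hat h^j\|=O\big(l^{-\kappa}+\sqrt{(\log l)/l}\,\big).
$$

*If*

$$
\rho<1\qquad\text{or}\qquad(1-\eta)\sigma>\max\{t_a'(f_a^*)\mid f_a^*>0\}, \tag{7}
$$

*then* (R3) *is not needed, and the error is $O(\sqrt{(\log l)/l})$.*

By Proposition 2, the theorem applies for almost every vector of free-flow travel times.

We begin the proof by showing that $u^k\to u^*$, uniformly over all factors $\omega_k\in I$ and all tie decisions. Let $D=\sum d_{pq}$. Since $y^k_a\le D$, the cost $u_a^k$ decreases whenever it exceeds $t_a(D)$. The iterates thus remain in a fixed compact box, and $\|y^k-f^k\|\le G$ for a constant $G$. The subgradient inequality gives

$$
\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-2\gamma_k\big(\theta(u^*)-\theta(u^k)\big)+\gamma_k^2G^2.
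$$

On the part of the box outside the $\varepsilon$-ball around $u^*$, we have $\theta(u^*)-\theta(u)\ge c_\varepsilon>0$. For large $k$, a step from there reduces the squared distance by at least $(1-\eta)c_\varepsilon s_k$. A step from inside the ball ends within distance $\varepsilon+2Gs_k$ of $u^*$. Since $\sum s_k=\infty$, uniform convergence follows.

In particular, $h^k$ uses only equilibrium routes for all large $k$. If $L=\{0\}$, then $h^k$ is eventually equal to the only point of $H^*$, and the theorem holds. We assume from now on that $L\ne\{0\}$, and define

$$
z^k=Pu^k/s_k,\qquad \bar f^k=f^*+P(f^k-f^*).
$$

The first lemma is deterministic. The argument for the bound on $z^k$ is the one used for herding by Chen et al. (2010).

**Lemma 1** *Assume* (A) *and* (R1), *let $0\le\eta<1$, and let the factors $\omega_k\in I$ be arbitrary. There are $\kappa\in(0,\rho]$ and a radius $R$, the latter depending only on $F$ and $f^*$, such that for all large $k$:*

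*(a) $h^k=h_Z$ whenever $z^k$ lies in the chamber $Z$;*

*(b) $z^{k+1}=\dfrac{s_k}{s_{k+1}}\big(z^k+\omega_k(y^k-\bar f^k)\big)$ and $\|z^k\|\le R$;*

*(c) $\bar f^k-f^*=O(k^{-\kappa})$ and $\bar f^{k+1}-\bar f^k=O(s_k)$.*

*The constants and the threshold for $k$ are independent of the factors and the tie decisions. Under (7), one may take $\kappa=\rho$.*

**Proof:** For equilibrium routes $r,r'$ of one OD pair, $(u^k)^T(\delta_r-\delta_{r'})=s_k(z^k)^T(\delta_r-\delta_{r'})$. This proves (a), and shows that $y^k$ minimizes $(z^k)^Ty$ over $F$.

By (R1), $f^*$ lies in no proper face of $F$. Hence there is a $\beta>0$ such that

$$
\min_{y\in F}z^T(y-f^*)\le-\beta\|z\|,\qquad z\in L.
$$

It also follows that all vectors in $F$ and $L$ vanish outside $\mathcal A_+=\{a\mid f_a^*>0\}$. For the rest of this proof we restrict all vectors to $\mathcal A_+$. On these arcs $u_a^*>t_a(0)$, so the maximum in (3) is eventually attained by its first argument. Applying $P$ gives the recursion in (b).

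Put $B=1+\operatorname{diam}F$ and $R_0=4B^2/\beta$. For large $k$, $\|\bar f^k-f^*\|\le\min\{1,\beta/2\}$. If also $\|z^k\|\ge R_0$, then, since $\omega_k<2$,

$$
\|z^k+\omega_k(y^k-\bar f^k)\|^2\le\|z^k\|^2-\omega_k\beta\|z^k\|+\omega_k^2B^2\le\big(\|z^k\|-\omega_k\beta/4\big)^2. \tag{8}
$$

Moreover, $s_k/s_{k+1}\le1+1/k$, and $\|z^k\|/k\le\|u^k-u^*\|/(ks_k)\to0$ uniformly. For large $k$, the norm therefore falls by at least $(1-\eta)\beta/8$ whenever it is at least $R_0$. Otherwise, $\|z^{k+1}\|\le R:=2(R_0+2B)$. This proves (b).

By (A) and the mean value theorem, $f^k-f^*=\Lambda_k(u^k-u^*)$ for large $k$, where $\Lambda_k$ is diagonal with entries in a fixed interval $[\lambda_1,\lambda_2]$. Here $\lambda_1$ may be any positive number below $\min_{a\in\mathcal A_+}1/t_a'(f_a^*)$. In the same way, $f^{k+1}-f^k=O(s_k)$, which gives the second estimate in (c).

Let $P^\perp$ be the projection onto $L^\perp$, and put $w^k=P^\perp(u^k-u^*)$. Since $y^k-f^*\in L$,

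$$
w^{k+1}=w^k-\gamma_kP^\perp\Lambda_k(w^k+s_kz^k).
$$

On $L^\perp$, the operator $P^\perp\Lambda_k$ is symmetric with spectrum in $[\lambda_1,\lambda_2]$. With $\lambda=(1-\eta)\lambda_1$ we obtain, for large $k$,

$$
\|w^{k+1}\|\le(1-\lambda s_k)\|w^k\|+2\lambda_2Rs_k^2.
$$

Choose $\kappa\in(0,\rho]$ with $\kappa<\lambda\lim ks_k$, the limit being $\sigma$ or $+\infty$. Under (7), a suitable $\lambda_1$ permits $\kappa=\rho$. Take $\lambda'<\lambda$ with $\lambda's_k\ge\kappa/k$ for large $k$. If $K$ is large enough, then $\|w^k\|\le Kk^{-\kappa}$ implies

$$
\|w^{k+1}\|\le(1-\lambda's_k)Kk^{-\kappa}\le(1-\kappa/k)Kk^{-\kappa}\le K(k+1)^{-\kappa}.
$$

Thus $u^k-u^*=w^k+s_kz^k=O(k^{-\kappa})$ on $\mathcal A_+$, and (c) follows. □

We record three consequences. First, $1/k=O(s_k)$ and $s_k=O(k^{-\kappa})$. For bounded $j$, Lemma 1 therefore gives

$$
z^{k+j}-z^k-\sum_{i=k}^{k+j-1}\omega_i(y^i-f)=
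\begin{cases}O(s_k),&\text{if } f=\bar f^k,\\ O(k^{-\kappa}),&\text{if } f=f^*.\end{cases} \tag{9}
$$

Second, by (R1) there is a $\beta'>0$ such that every nonempty subset of $Y-f^*$ which does not span $L$ has its convex hull at distance at least $\beta'$ from the origin. Fix an integer $m\ge2$ with $m(1-\eta)\beta'>2R+1$. For $v_i\in Y-f^*$ and $\omega_i\in I$, we then have

$$
\Big\|\sum_{i=1}^m\omega_iv_i\Big\|\le2R+1\quad\Longrightarrow\quad v_1,\dots,v_m\text{ span }L. \tag{10}
$$

By (9), any $m$ consecutive vectors $y^k-f^*$ with large indices span $L$.

Third, let $\mathcal F_k$ denote the history up to and including the choice of $h^k$. By (R2) and Lemma 1, for large $k$ each $n^Tz^{k+1}$ is, given $\mathcal F_k$, a non-constant affine function of $\omega_k$. Almost surely, $z^k$ therefore lies in a chamber $Z^k$ for all $k$ beyond a non-random index. We write $x^k=(z^k,Z^k)$ and disregard the earlier indices.

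We next introduce the limiting Markov chain. Its state space is

$$
X=\{(z,Z)\mid Z\text{ is a chamber},\ z\in\operatorname{cl}Z,\ \|z\|\le R\}.
$$

Two states are at distance $\|z-z'\|$ if their chambers agree, and at distance $2R$ otherwise. This makes $X$ compact. A *move* leads from $(z,Z)$ to $(z+\omega v_Z,Z')$, where $\omega\in I$ and $z+\omega v_Z\in Z'$. The calculation in (8) shows that moves stay in $X$. By (R2), all but finitely many $\omega$ give a move. Choosing $\omega$ uniformly defines the chain, and we denote its transition operator by $Q$.

Condition (R2) also yields the following estimate, uniformly over $(z,Z)\in X$:

$$
\operatorname{Prob}\big\{|n^T(z+\omega v_Z)|\le\varepsilon\text{ for some }n\in N\big\}=O(\varepsilon). \tag{11}
$$

Outside this event, every point of $L$ within distance $\varepsilon$ of $z+\omega v_Z$ lies in the same chamber as that point.

**Lemma 2** *Under* (R1) *and* (R2), *the following statements hold.*

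*(a) The chain has finitely many ergodic invariant probability measures $\mu_1,\dots,\mu_J$, and every invariant probability measure is a convex combination of them. Under each $\mu_j$, the vector $z$ has a density on $L$.*

*(b) The support $W_j$ of $\mu_j$ is closed under moves, and $\mu_j(\operatorname{int}W_j)=1$.*

*(c) Every Lipschitz function $\varphi$ on $X$ can be written as $\varphi=\chi+\psi-Q\psi$, where $\chi$ and $\psi$ are Lipschitz and $\chi=\int\varphi\,d\mu_j$ on $W_j$ for each $j$.*

**Proof:** By (11), $Q$ maps Lipschitz functions to Lipschitz functions. These are dense in the space $C(X)$ of continuous functions, so $Q$ is an operator of norm one on $C(X)$.

For a word $w=(Z_0,\dots,Z_m)$, put $V_w\omega=\sum_{i<m}\omega_iv_{Z_i}$. Let $\Omega_w(z)$ be the set of $\omega\in I^m$ with $z+\sum_{i<j}\omega_iv_{Z_i}\in Z_j$ for $1\le j\le m$. Then

$$
Q^m\varphi(z,Z)=(2\eta)^{-m}\sum_{w:\,Z_0=Z}\ \int_{\Omega_w(z)}\varphi(z+V_w\omega,Z_m)\,d\omega. \tag{12}
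$$

By (10), only words for which $V_w$ maps onto $L$ contribute.

Consider such a word and two states $(z,Z)$ and $(z',Z)$. Choose $e$ with $V_we=z-z'$ and $\|e\|=O(\|z-z'\|)$. After a translation by $e$, the integral for $z'$ has the same integrand as that for $z$, and its domain is $\Omega_w(z')-e$. The two domains are bounded and are defined by the same linear forms, which are nonzero by (R2). Their right-hand sides differ by $O(\|z-z'\|)$. The symmetric difference of the domains thus has volume $O(\|z-z'\|)$. Hence $Q^m\varphi$ has Lipschitz constant $O(\|\varphi\|_\infty)$, and $Q^m$ is compact by the Arzelà–Ascoli theorem.

We now use the uniform ergodic theorem of Yosida and Kakutani (1941). If an operator $Q$ on a Banach space has bounded powers, one of which is compact, then the kernel of $\mathrm{Id}-Q$ is finite-dimensional, and the space is the direct sum of this kernel and the range of $\mathrm{Id}-Q$.

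Invariant probability measures exist, since $X$ is compact and $Q$ preserves $C(X)$. They annihilate the range of $\mathrm{Id}-Q$, and so span a finite-dimensional space. Their extreme points are the ergodic measures, which are mutually singular and hence linearly independent. This proves the first part of (a). The second part follows from (12), since each contributing $V_w$ is onto.

Let a move lead from $x\in W_j$ to $x'$, and let $U$ be an open neighbourhood of $x'$. The probability of entering $U$ in one step is positive at $x$. It is lower semicontinuous, and thus positive near $x$. Invariance gives $\mu_j(U)>0$, so $x'\in W_j$. The states reached from $x$ by $m$ moves with factors in $\operatorname{int}I$ form an open set, again because the maps $V_w$ are onto. This set lies in $W_j$ and is reached with probability one. Invariance now gives (b).

Finally, write $\varphi=\chi+\psi-Q\psi$ with $\chi,\psi\in C(X)$ and $Q\chi=\chi$. Then

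$$
\chi=Q^m\chi\qquad\text{and}\qquad\psi=Q^m\psi+\sum_{i<m}Q^i(\varphi-\chi)
$$

are Lipschitz. By ergodicity, $\chi$ is constant $\mu_j$-almost everywhere, and by continuity it is constant on $W_j$. Integration with respect to $\mu_j$ identifies the constant. □

The term $\psi-Q\psi$ is treated by the usual martingale argument of stochastic approximation (see Benveniste et al., 1990). For the martingale results used below, see Williams (1991). Lemmas 3–5 are stated under the assumptions of Theorem 1.

**Lemma 3** *For every Lipschitz function $\psi$ on $X$, almost surely*

$$
\sum_{k\le l}(\psi-Q\psi)(x^k)=O\Big(\sqrt{l\log l}+\sum_{k\le l}k^{-\kappa}\Big).
$$

*Furthermore, almost surely the indices $k$ with $x^k\in W_1\cup\dots\cup W_J$ have density one.*

**Proof:** By (9) and (11), $\mathrm E[\psi(x^{k+1})\mid\mathcal F_k]=Q\psi(x^k)+O(k^{-\kappa})$. Thus $(\psi-Q\psi)(x^k)$ is the sum of the telescoping term $\psi(x^k)-\psi(x^{k+1})$, a bounded martingale difference, and a term $O(k^{-\kappa})$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give the estimate.

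Apply it to a countable dense set of Lipschitz functions. It follows that, almost surely, every weak accumulation point of the empirical measures of $\{x^k\}$ is invariant. By Lemma 2, each of them gives mass one to the open set $\bigcup_j\operatorname{int}W_j$. The frequency of visits to this set therefore tends to one. □

Lemma 3 still permits infinitely many passages between the sets $W_j$. To exclude them, we first show that the iterates eventually produce only words that the limiting chain could produce. The reason is that a single near-tie can be repaired by adjusting one step length, while two near-ties within a bounded number of steps have summable probability.

**Lemma 4** *For every $M$, almost surely the word $(Z^k,\dots,Z^{k+M})$ is realizable at $f^*$ for all large $k$. If Lemma 1 holds with $\kappa=\rho$, then* (R3) *is not needed.*

**Proof:** Put $f=f^*$ if $\kappa=\rho$, and $f=\bar f^{k-m}$ otherwise. In both cases $f$ is $\mathcal F_{k-m}$-measurable. For large $k$, a word of the given length which is realizable at $f$ is also realizable at $f^*$. In the second case this follows from (R3), since there are finitely many such words. Define

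$$
\hat z_j=z^{k-m}+\sum_{i=k-m}^{j-1}\omega_i(y^i-f),\qquad k\le j\le k+M.
$$

By (9), $\hat z_j-z^j=O(s_k)$. We call the following numbers *margins*:

$$
n^T\hat z_j\quad(n\in N,\ k\le j\le k+M),\qquad \omega_i-(1\pm\eta)\quad(k-1\le i<k+M).
$$

A margin is *small* if its absolute value is at most $Ks_k$.

We claim that, for a large enough constant $K$, the word is realizable at $f$ whenever at most one margin is small. Almost surely all factors lie in $\operatorname{int}I$. If no margin $n^T\hat z_j$ is small, then each has the sign of $n^Tz^j$, and the points $\hat z_j$ realize the word.

Suppose instead that $n^T\hat z_j$ is the only small margin. By (R2), a change of $\omega_{j-1}$ by $O(s_k)$ makes it equal to $n^Tz^j$. Every other margin changes by $O(s_k)$, with a constant independent of $K$. If $K$ is large, these margins keep their signs. The adjusted points and factors then realize the word, and the claim follows.

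It remains to estimate the probability that two margins are small. Condition on $\mathcal F_{k-m}$, and fix one of the finitely many candidates for $(Z^{k-m},\dots,Z^{k+M})$. By (10), we need only consider candidates whose first $m$ vectors $v_{Z^i}$ span $L$. With $y_{Z^i}$ in place of $y^i$, the margins become affine functions of the vector $(\omega_{k-m},\dots,\omega_{k+M-1})$, which is uniformly distributed on a cube.

For large $k$, the two margins of the same factor cannot both be small. Any other two margins have linearly independent gradients when $f=f^*$. Indeed, by (R2) the gradient of $n^T\hat z_j$ has support exactly $\{k-m,\dots,j-1\}$, which has at least two elements. The gradient of a factor margin has the support $\{i\}$. Nonzero vectors with different supports are independent. The only remaining pairs are $n^T\hat z_j$ and $n'^T\hat z_j$ with $n\ne n'$. Their gradients are independent because $n$ and $n'$ are non-parallel vectors of $L$ and the vectors $v_{Z^i}$ span $L$.

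By continuity, this independence is uniform for $f$ near $f^*$. Two such margins are therefore both small with probability $O(s_k^2)$. Summing over the pairs and the candidates, we find that the word fails to be realizable with probability $O(s_k^2)$. Since $\rho>\frac12$, the Borel–Cantelli lemma completes the proof. □

Condition (R3) is used nowhere else. We now show that the iterates remain close to a single set $W_j$.

**Lemma 5** *Almost surely there is a $j$ such that $\operatorname{dist}(x^k,W_j)=O(k^{-\kappa})$.*

**Proof:** Fix an integer $\nu$ with $\nu\kappa>1$, and put $M=2m\nu$. Let $K$ be a constant, to be chosen below. Step $i$ is called *safe* if the distance from $\omega_i$ to the ends of $I$ and all the numbers $|n^Tz^{i+1}|$, $n\in N$, exceed $Ki^{-\kappa}$. An index $k$ is a *junction* if the steps $k-m,\dots,k+m-1$ are safe.

By (9) and (11), step $i$ is unsafe with conditional probability $O(i^{-\kappa})$, given $\mathcal F_i$. This has two consequences. By the strong law for bounded martingale differences, the unsafe steps almost surely have density zero, so the junctions have density one. Also, the probability that the $M$ steps starting at $k$ include $\nu$ unsafe ones is $O(k^{-\nu\kappa})$, which is summable.

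Hence, almost surely and for all large $k$, one of the $\nu$ consecutive blocks of $2m$ steps starting at $k+m$ is entirely safe. Every large junction $k$ is thus followed by a junction $k'$ with

$$
k+2m\le k'\le k+M.
$$

We construct a sequence of moves that leads exactly from $x^k$ to $x^{k'}$. Consider the following system of linear inequalities in the unknowns $\tilde z_k\in L$ and $\tilde\omega_k,\dots,\tilde\omega_{k'-1}$:

$$
\tilde\omega_i\in I\quad(k\le i<k'),\qquad 
\tilde z_i:=\tilde z_k+\sum_{i'=k}^{i-1}\tilde\omega_{i'}v_{Z^{i'}}\in\operatorname{cl}Z^i\quad(k\le i\le k').
$$

By Lemma 4, for large $k$ it has a solution satisfying all inequalities strictly. Such solutions are then dense in the solution set. By (9), the actual values $(z^k,\omega_k,\dots,\omega_{k'-1})$ violate the system by $O(k^{-\kappa})$.

By the theorem of Hoffman (1952), the distance from a point to the solution set of a consistent linear system is at most a constant times the largest violation. Only finitely many systems occur here. There is therefore a strict solution with

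$$
\tilde z_i-z^i=O(k^{-\kappa}),\qquad \tilde\omega_i-\omega_i=O(k^{-\kappa}). \tag{13}
$$

We next correct its end points. The first $m$ directions span $L$. We can thus replace $\tilde z_k$ by $z^k$ and change the first $m$ factors by $O(k^{-\kappa})$, so that $\tilde z_{k+m}$ is unchanged. Likewise, we can change the last $m$ factors by $O(k^{-\kappa})$, so that the final point becomes $z^{k'}$. The two groups of steps are disjoint. The estimates (13) remain valid, with a non-random constant $K_1$ which does not depend on $K$.

Choose $K=2K_1$. Since $k$ and $k'$ are junctions, every altered factor belongs to a safe step. Every altered point other than the initial one corresponds to the end point of a safe step. For large $k$ we have $Ki^{-\kappa}\ge K_1k^{-\kappa}$ for $k\le i\le k'$. Hence the altered factors stay in $I$ and the altered points stay in their chambers. The states $(\tilde z_i,Z^i)$ are consequently joined by moves, and they lead from $x^k$ to $x^{k'}$.

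By Lemma 3, there are arbitrarily large junctions $k$ such that $x^k\in W_j$ for some $j$. Take one beyond all the thresholds above. Since $W_j$ is closed under moves, it contains $x^{k'}$ and all the states $(\tilde z_i,Z^i)$. We may repeat the construction from $k'$, and so on indefinitely. The result now follows from (13). □

**Proof of Theorem 1:** Put $\hat h^j=\int h_Z\,d\mu_j$. The chain, and hence these points, depend only on the equilibrium routes, the demands, $f^*$ and $\eta$. The expected displacement of a move is $v_Z$, so invariance gives $\int v_Z\,d\mu_j=0$. Thus $\hat h^j$ has arc flow $f^*$, and $\hat h^j\in H^*$ by Proposition 1.

Apply Lemma 2(c) to each component of $\varphi(z,Z)=h_Z$, and let $j$ be given by Lemma 5. Since $\chi$ is Lipschitz and equals $\hat h^j$ on $W_j$,

$$
h^k=\hat h^j+O(k^{-\kappa})+(\psi-Q\psi)(x^k).
$$

Lemma 3 yields

$$
S_l:=\sum_{k=1}^l(h^k-\hat h^j)=O\big(l^{1-\kappa}+\sqrt{l\log l}\,\big). \tag{14}
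$$

This proves the statements about $h(l)$. Under (7) we have $\kappa=\rho>\frac12$, and Lemma 4 does not require (R3).

For the weighted averages, write

$$
\sum_{k\le l}\gamma_k(h^k-\hat h^j)=\sum_{k\le l}(\omega_k-1)s_k(h^k-\hat h^j)+s_lS_l+\sum_{k<l}(s_k-s_{k+1})S_k.
$$

For each of the finitely many possible values of $j$, the first sum on the right is a martingale bounded in $L^2$, and so converges almost surely. The other terms are $o(\sum_{k\le l}s_k)$, because $S_k=o(k)$ and

$$
ls_l+\sum_{k<l}k(s_k-s_{k+1})=\sum_{k\le l}s_k.
$$

Since $\sum_{k\le l}\gamma_k\ge(1-\eta)\sum_{k\le l}s_k\to\infty$, we conclude that $h_\gamma(l)\to\hat h^j$. □

### 3.2 The Algorithm

The resulting algorithm differs from the original one by a single random number per iteration. Shortest routes are still computed exactly at $u^k$, so the lower bounds $\theta(u^k)$ remain available. The number $h_{pqr}(l)/d_{pq}$ is the relative frequency with which route $r$ has been selected, and Theorem 1 says that all these frequencies converge.

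Regularity need not be checked before the algorithm is used. Every realization of (5) satisfies the divergent series conditions. The guarantee $\operatorname{dist}(h_\gamma(l),H^*)\to0$ therefore remains valid for irregular data.

Theorem 1 is an asymptotic statement. Its constants depend on the instance, on $\eta$ and on the run, and we make no claim about performance over a small number of iterations.

## 4 Examples of Divergence

Both examples use a network with three nodes. Arcs 1 and 2 lead from the first node to the second, and arcs 3 and 4 lead from the second to the third. One unit of flow is sent from the first node to the third, along the routes 13, 14, 23 and 24.

We shall use a simple observation. If $h(l)$ converges, then for every fixed $\varepsilon>0$ the average of $h^k$ over the *window* $l<k\le(1+\varepsilon)l$ converges to the same limit.

The first example shows that the randomization cannot be omitted. Let $\alpha\in(0,\frac14)$ be irrational, and put

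$$
f^*=(\alpha,\,1-\alpha,\,2\alpha,\,1-2\alpha),\qquad g_1=1,\qquad g_2=\frac{2-4\alpha}{1-4\alpha},
$$

$$
t_a(s)=2+(s-f_a^*)/g_i,\qquad a\in\{2i-1,2i\},\quad i=1,2. \tag{15}
$$

Then $f^*$ is the equilibrium arc flow, and all four routes are equilibrium routes.

**Theorem 2** *Consider the travel times (15), with any $\sigma>0$, $b\ge0$, $u^1\ge t(0)$ and any tie-breaking. If $\gamma_k=\sigma/(k+b)$, then $h(l)$ does not converge. If these step lengths are randomized as in (5), with any $\eta\in(0,1)$, then $h(l)$ converges almost surely.*

**Proof:** In the coordinates $(f_1,f_3)$, the set $F$ is the unit square. The point $(\alpha,2\alpha)$ is interior and lies on neither diagonal, so (R1) holds. The vectors in $N$ have the directions $(1,0)$, $(0,1)$ and $(1,\pm1)$. Hence (R2) follows from the irrationality of $\alpha$.

Parallel arcs have equal slopes, so $\|\bar f^k-f^*\|=O(\|Pu^k\|)=O(s_k)$. Lemma 1 thus holds with $\kappa=\rho$. The proof of Theorem 1 then applies without (R3), which gives the second statement.

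Now let $\gamma_k=\sigma/(k+b)$. Put $\alpha_i=i\alpha$ and $z_i^k=(u_{2i-1}^k-u_{2i}^k)/(2\gamma_k)$ for $i=1,2$. By Lemma 1 with $\eta=0$, these numbers are bounded. For large $k$, (3) reads

$$
\frac{\gamma_{k+1}}{\gamma_k}z_i^{k+1}=(1-g_i\gamma_k)z_i^k+y^k_{2i-1}-\alpha_i,
$$

and hence

$$
z_i^{k+1}=z_i^k+y_{2i-1}^k-\alpha_i+\frac{z_i^{k+1}-\sigma g_iz_i^k}{k}+O(k^{-2}). \tag{16}
$$

Here $y_{2i-1}^k\in\{0,1\}$ equals 1 if $z_i^k<0$ and 0 if $z_i^k>0$. For every small $\varepsilon>0$, the interval $[-\alpha_i-\varepsilon,\,1-\alpha_i+\varepsilon]$ is therefore eventually entered and never left.

For fixed $j$, (16) gives $z_i^{k+j}\equiv z_i^k-j\alpha_i+o(1)$ modulo 1. By Weyl's theorem, the averages of a continuous periodic function along an irrational rotation converge to its integral, uniformly in the starting point. Splitting the indices into long blocks of fixed length, we see that $\{z_i^k\}$ is uniformly distributed modulo 1. It is then asymptotically uniformly distributed on $[-\alpha_i,1-\alpha_i]$, and its averages tend to $\frac12-\alpha_i$.

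Define

$$
\Delta_k=z_2^k-2z_1^k-\sum_{j<k}(y_3^j-2y_1^j),
$$

so that $\Delta_k\equiv z_2^k-2z_1^k$ modulo 1. By (16), $\Delta_{k+1}-\Delta_k=e_k/k+O(k^{-2})$, where $\{e_k\}$ is bounded and its averages tend to

$$
(1-\sigma g_2)\big(\tfrac12-2\alpha\big)-2(1-\sigma g_1)\big(\tfrac12-\alpha\big)=-\tfrac12.
$$

Summation by parts shows that $\Delta_k\to-\infty$. Its increments are $O(1/k)$.

Put $\varepsilon_0=\min\{\alpha/2,\frac14-\alpha\}$. For a sufficiently small fixed $\varepsilon$, there are infinitely many windows throughout which $\Delta_k$ is within $\varepsilon_0$ of $\frac12$ modulo 1. There are also infinitely many throughout which it is within $\varepsilon_0$ of 0 modulo 1.

If route 13 is selected, then $z_1^k,z_2^k\le0$, and so $|z_2^k-2z_1^k|\le2\alpha+o(1)$. Since $2\alpha<\frac12-\varepsilon_0$, this route is never selected in a late window of the first kind.

In a late window of the second kind, suppose that $z_1^k\in(-2\alpha/3,-\alpha/3)$. Then $z_2^k$ is congruent modulo 1 to a point of $(-11\alpha/6,-\alpha/6)$. It must equal that point, because it lies within $o(1)$ of $[-2\alpha,1-2\alpha]$. Route 13 is thus selected, and this occurs for a fraction $\alpha/3+o(1)$ of the window.

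A limit of $h_{13}(l)$ would therefore be both zero and at least $\alpha/3$. □

The second example shows that regularity cannot be omitted. It also shows that the divergent series conditions alone do not exclude any point of $H^*$ as an accumulation point. Let

$$
t_a(s)=1+s\quad(a=1,\dots,4),\qquad u^1=\big(\tfrac74,\tfrac54,\tfrac{13}8,\tfrac{11}8\big),\qquad s_k=\frac2{k+3}. \tag{17}
$$

Every arc has equilibrium flow $\frac12$, so (R1) fails. The set $H^*$ is the segment

$$
h_{13}=h_{24}=\lambda/2,\qquad h_{14}=h_{23}=(1-\lambda)/2,\qquad 0\le\lambda\le1.
$$

**Theorem 3** *For the data (17), the following statements hold.*

*(a) There are step lengths $0<\gamma_k\le s_k$ with $\sum\gamma_k=\infty$ for which no ties occur and every point of $H^*$ is an accumulation point of $h_\gamma(l)$.*

*(b) For the random step lengths (5) with $\eta=\frac34$, the sequence $h(l)$ almost surely does not converge.*

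**Proof:** In both cases $\gamma_k<1$. Put $\xi_k=u_1^k-u_2^k$ and $\xi_k'=u_3^k-u_4^k$. As long as there are no ties, induction shows that the costs of each pair of parallel arcs sum to 3, that $|\xi_k|,|\xi_k'|<1$, and that the bound $t(0)$ is inactive. Both sequences obey

$$
\xi_{k+1}=(1-\gamma_k)\xi_k-\gamma_k\operatorname{sign}\xi_k. \tag{18}
$$

Write $A_k=|\xi_k|$, $B_k=|\xi_k'|$ and $\vartheta(A)=A/(1+A)$. The sign of $\xi_k$ changes precisely when $\gamma_k>\vartheta(A_k)$. One of the routes 13 and 24 is selected precisely when $\xi_k\xi_k'>0$. We call a change in the sign of this product a *switch*. It occurs precisely when $\gamma_k$ lies between $\vartheta(A_k)$ and $\vartheta(B_k)$.

(a) We maintain the property that $A_k$ and $B_k$ are distinct and belong to $(0,s_{k-1}]$. It holds for $k=1$, with $s_0=\frac23$. Since $\vartheta(s_{k-1})=2/(k+4)<s_k$, the step $\gamma_k=s_k$ changes both signs and preserves the property. A step slightly shorter than $\max\{\vartheta(A_k),\vartheta(B_k)\}$ causes a switch. It also preserves the property, since the larger of $A_k$ and $B_k$ becomes arbitrarily small, while the other approaches a number in $(0,s_k)$.

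Use $\gamma_k=s_k$, except at a sparse sequence of steps where a switch is made. If this sequence is sparse enough, then $\sum\gamma_k=\infty$, and the share of routes 13 and 24 in $h_\gamma(l)$ has lower limit 0 and upper limit 1. The increments of this share tend to zero, so it accumulates at every $\lambda\in[0,1]$.

By (18), $A_{k+1}\le\max\{\gamma_k,A_k-\gamma_k\}$, so $\xi_k\to0$. Summing (18) gives $\sum_{k\le l}\gamma_k\operatorname{sign}\xi_k=o(\sum_{k\le l}\gamma_k)$, and likewise for $\xi'_k$. The averaged arc flows therefore tend to $f^*$, and (a) follows.

(b) Put $D_k=|A_k-B_k|$. Almost surely, $A_k$, $B_k$ and $D_k$ never vanish. By (18), $D_{k+1}\le(1-\gamma_k)D_k$, with equality if there is no switch. Almost surely, $\sum_{j<k}\gamma_j-2\log k$ converges, and $\sum\gamma_j^2<\infty$. Hence $k^2\prod_{j<k}(1-\gamma_j)$ has a finite positive limit, and $\sup_kk^2D_k<\infty$.

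Let $q_k$ be the conditional probability of a switch at step $k$, given $\mathcal F_k$. We have $D_k/4\le|\vartheta(A_k)-\vartheta(B_k)|\le D_k$. Thus $q_k\le D_k/s_k$ always, and $q_k\ge D_k/(6s_k)$ if both thresholds lie in $s_kI$.

We first show that there are infinitely many switches. Since $\sum\gamma_k=\infty$, the sign of $\xi_k$ changes infinitely often. For $k\ge4$, either a sign change or the bound $A_k\le2s_k$ implies $A_{k+1}\le\frac74s_k\le2s_{k+1}$. Eventually, therefore,

$$
A_k/s_k\le2\qquad\text{and}\qquad A_{k+1}/s_{k+1}=|A_k/s_k-\omega_k|+O(1/k).
$$

For each $x\in[0,2]$, the probability that $|x-\omega_k|\in[\frac12,\frac34]$ is at least $\frac16$. By the strong law for martingale differences, the indices with $A_k/s_k\in[0.4,0.8]$ almost surely have positive lower density. At large indices of this kind, both thresholds lie in $s_kI$, since $D_k/s_k\to0$.

If there were finitely many switches, then $k^2D_k$ would have a positive limit, and so $\sum q_k=\infty$. By Lévy's conditional Borel–Cantelli lemma, this event has probability zero.

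Now fix an integer $K\ge1$ and put $\varepsilon=1/(4K)$. Suppose that a run of constant sign of $\xi_k\xi_k'$ begins at a large index $l$ with $l^2D_l\le K$. Since $D_k$ is decreasing, the conditional probability of a switch up to step $(1+\varepsilon)l$ is at most

$$
(\varepsilon l+1)D_l/s_{2l}\le\tfrac12.
$$

Apply Lévy's lemma separately to the positive runs and to the negative runs. Almost surely on the event $\sup_kk^2D_k\le K$, there are infinitely many windows in which only the routes 13 and 24 are selected, and infinitely many in which neither is selected. Hence $h(l)$ diverges. Letting $K\to\infty$ completes the proof. □

## 5 Some Extensions

### 5.1 Other Averaging Weights

It is often useful to give late assignments more weight. Larsson, Liu and Patriksson (1997) postpone the start of the averaging, and Gustavsson et al. (2015) use weights proportional to a power of $k$. Neither device changes the limit.

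**Corollary 1** *Let $\pi_k\ge0$ be nondecreasing and not identically zero, with $l\pi_l=O(\sum_{k\le l}\pi_k)$. Under the assumptions of Theorem 1, the averages $\sum_{k\le l}\pi_kh^k/\sum_{k\le l}\pi_k$ almost surely have the same limit as $h(l)$ and satisfy the same order of error bound.*

**Proof:** Summation by parts gives $\|\sum_{k\le l}\pi_k(h^k-\hat h^j)\|\le2\pi_l\max_{k\le l}\|S_k\|$. The result follows from (14). □

### 5.2 Structure of the Limits

Each limit can be interpreted as a random utility assignment on the equilibrium routes, with one distribution of arc cost perturbations shared by all OD pairs. This implies a special case of the proportionality condition of Bar-Gera (2010).

**Corollary 2** *For each point $\hat h^j$ of Theorem 1, there is a random vector $z$ with a density on $L$ such that*

$$
\hat h^j_{pqr}=d_{pq}\operatorname{Prob}\big\{z^T\delta_r<z^T\delta_{r'}\ \ \forall r'\in\mathcal R^*_{pq}\setminus\{r\}\big\},\qquad r\in\mathcal R_{pq}^*,\ (p,q)\in\mathcal C.
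$$

*In particular, suppose that all equilibrium routes of two OD pairs pass through a node $i$ and later through a node $i'$. Then, in $\hat h^j$, the two pairs divide their demands in the same proportions among the route segments from $i$ to $i'$.*

**Proof:** The case $L=\{0\}$ is trivial. Otherwise, let $z$ be the first component of a state with law $\mu_j$. By Lemma 2(a), it has a density and thus almost surely lies in a chamber. The formula is then the definition of $\hat h^j$.

In an equilibrium route, the segment from $i$ to $i'$ is shortest at $u^*$. It may be replaced by any other shortest segment, since the result is a shortest walk, which is simple because $u^*>0$. For $z$ in a chamber, both OD pairs therefore use the unique shortest segment of least $z$-cost. □

## 6 Summary, Conclusions and Further Research

The averaged route flows of the dual scheme need not converge, even for affine travel times and modified harmonic step lengths. Under the smoothness assumption (A), however, an arbitrarily small randomization of the step lengths makes them converge almost surely, on every network and for almost all free-flow travel times. The possible limits are finitely many random utility assignments. Theorems 2 and 3 show that neither the randomization nor the exclusion of some data can simply be dropped.

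We have not shown that the limit is the same in every run. This would follow if the chain of Lemma 2 had only one ergodic measure, and it would be of interest to know for which networks and which $\eta$ this is so.

The data in Theorem 2 satisfy a rational relation between two equilibrium flows. It remains open whether the deterministic modified harmonic series gives convergence for almost all data. The present proof does not apply to that case, since Lemmas 4 and 5 rely on the freedom to vary the step lengths. The range $\rho\le\frac12$ is also open, because the probability bounds in Lemma 4 are then no longer summable.

## References

Anstreicher, K.M. and Wolsey, L.A. (2009), *Two "well-known" properties of subgradient optimization.* Mathematical Programming 120, pp. 213–220.

Araújo, V. (2000), *Attractors and time averages for random maps.* Annales de l'Institut Henri Poincaré, Analyse Non Linéaire 17, pp. 307–369.

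Bar-Gera, H. (2010), *Traffic assignment by paired alternative segments.* Transportation Research 44B, pp. 1022–1046.

Beckmann, M.J., McGuire, C.B. and Winsten, C.B. (1956), Studies in the Economics of Transportation. Yale University Press, New Haven, CT.

Benveniste, A., Métivier, M. and Priouret, P. (1990), Adaptive Algorithms and Stochastic Approximations. Springer-Verlag, Berlin.

Bochnak, J., Coste, M. and Roy, M.-F. (1998), Real Algebraic Geometry. Springer-Verlag, Berlin.

Bolte, J., Combettes, C.W. and Pauwels, É. (2022), *The iterates of the Frank–Wolfe algorithm may not converge.* arXiv:2202.08711.

Chen, Y., Welling, M. and Smola, A. (2010), *Super-samples from kernel herding.* In: Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence, pp. 109–116.

Gustavsson, E., Patriksson, M. and Strömberg, A.-B. (2015), *Primal convergence from dual subgradient methods for convex optimization.* Mathematical Programming 150, pp. 365–390.

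Harks, T. (2026), *Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes.* arXiv:2610.17127.

Hoffman, A.J. (1952), *On approximate solutions of systems of linear inequalities.* Journal of Research of the National Bureau of Standards 49, pp. 263–265.

Larsson, T., Liu, Z. and Patriksson, M. (1997), *A dual scheme for traffic assignment problems.* Optimization 42, pp. 323–358.

Larsson, T., Patriksson, M. and Strömberg, A.-B. (1999), *Ergodic, primal convergence in dual subgradient schemes for convex programming.* Mathematical Programming 86, pp. 283–312.

Moon, J. (2026), *Zero-sum fictitious play cannot converge to a point.* arXiv:2604.07544.

Nedić, A. and Ozdaglar, A. (2009), *Approximate primal solutions and rate analysis for dual subgradient methods.* SIAM Journal on Optimization 19, pp. 1757–1780.

Rossi, T.F., McNeil, S. and Hendrickson, C. (1989), *Entropy model for consistent impact-fee assessment.* Journal of Urban Planning and Development 115, pp. 51–63.

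Sherali, H.D. and Choi, G. (1996), *Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs.* Operations Research Letters 19, pp. 105–113.

Shor, N.Z. (1985), Minimization Methods for Non-Differentiable Functions. Springer-Verlag, Berlin.

Volk, D. (2017), *Attractors of piecewise translation maps.* arXiv:1708.03780.

Wardrop, J.G. (1952), *Some theoretical aspects of road traffic research.* In: Proceedings of the Institution of Civil Engineers, Part II, pp. 325–378.

Welling, M. (2009), *Herding dynamical weights to learn.* In: Proceedings of the 26th International Conference on Machine Learning, pp. 1121–1128.

Williams, D. (1991), Probability with Martingales. Cambridge University Press, Cambridge.

Yosida, K. and Kakutani, S. (1941), *Operator-theoretical treatment of Markoff's process and mean ergodic theorem.* Annals of Mathematics 42, pp. 188–228.
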